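# Sharp Regret Limits of Exponential-Weight Shortest Path Routing with Decaying Learning Rates

Claude

*Autonomous unpublished manuscript*

**Abstract**—Zhou, Cheng and Wu bound the regret of exponential-weight routing by $4k\sqrt{Tn\ln n}$, for $n$ links, paths of $k$ links and $T$ slots. They conjecture that this order is the best possible for algorithms of that type. We prove the conjecture, with $\ln(n/k)$ in place of $\ln n$, for a class that contains their protocol. The class observes one path per slot and uses importance-weighted estimates. Its learning rate is nonincreasing, and both that rate and the exploration probability are $O(t^{-\alpha})$ for some $\alpha>1/3$. Both may depend on the data. Our results concern layered networks, with parallel links allowed, as $T\to\infty$. On the worst such network, the best regret in the class is $(1+o(1))k\sqrt{2nT\ln(n/k)}$ as $n/k\to\infty$. For learning rates scheduled in advance, we also determine the best regret on every layered network, within a factor $O(\sqrt{\ln 2k})$, in terms of its disjoint subpaths.

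**Keywords**—Shortest path routing, online learning, exponential weights, semi-bandits, lower bounds

## I. Introduction

In online shortest path routing (SPR), a source picks a path in each slot and observes the losses of the links on it. Exponential weighting is a popular solution because dynamic programming implements it cheaply. The protocol AOSPR-EXP3++ of Zhou, Cheng and Wu [1] adds a separately tuned exploration probability for each link. Its regret bound against an oblivious attacker is $4k\sqrt{Tn\ln n}$ [1, Theorem 1].

Mirror descent achieves $O(\sqrt{knT})$ [2]. Section II of [1] notes the extra $\sqrt k$ and states the belief that exponential weights cannot avoid it. The factor could instead come from a loose analysis or a poor choice of parameters.

Partial feedback is the obstacle to deciding this. With full information, an attacker punishes a high learning rate by keeping several paths nearly tied. Here the weights depend on random estimates that an oblivious attacker cannot see. We show that the estimator restores the competition by itself. The estimate of a neglected link typically stands still while the others grow, so that link keeps coming back. As a result, the protocol really pays the variance term of the usual upper bound, even when the losses are constant.

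For the protocols defined in Section III-C, we obtain the following.

*1)* We prove the conjectured order for all $n\ge5k$, with $\ln(n/k)$ as the logarithmic factor. We find the sharp leading constant $\sqrt2$ as $n/k\to\infty$.

*2)* For scheduled learning rates, we identify the graph parameter that governs the regret on each layered network, within a factor $O(\sqrt{\ln2k})$. The loss of $\sqrt k$ already occurs on the square grid.

*3)* For time-invariant learning rates, we find the exact leading constant on any number of disjoint paths.

Section II reviews earlier work, and Section III gives the model. Section IV states the results. Sections V and VI prove the upper and lower bounds, and Section VII concludes.

## II. Related Work

György *et al.* [3] analyzed exponential-weight routing with link feedback. The protocol of [1] combines this approach with the adaptive exploration of Seldin and Slivkins [4]. Mirror descent attains the minimax order $\sqrt{knT}$ [2], and perturbed-leader methods attain it on matroids [5].

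The closest earlier result is due to Audibert, Bubeck and Lugosi [2]. They give an action set with $k=\Theta(n)$ on which exponential weights has regret $\Omega(n^{3/2}\sqrt T)$, with full information and any fixed learning rate. We borrow their idea of combining a part that has many actions with a part that has a few long, correlated ones. Their argument uses exact losses. It cannot give our dependence on $n$ when $n\gg k$, because exponential weights has regret $O(k^{3/2}\sqrt{T\ln n})$ with full information.

Gravin, Peres and Sivan [6] found sharp constants for multiplicative weights in the experts problem. Fan *et al.* [7] showed that Hedge is near optimal on combinatorial sets when the total loss of every action is bounded by one. Both works assume full information. Our proofs use the mix loss and the mixability gap, as in de Rooij *et al.* [8].

## III. Problem Formulation

### A. Network Model

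A *layered network* $G$ is a directed acyclic graph with a source and a destination. Every link lies on a source–destination path, and all such paths have $k$ links. Parallel links are allowed. There are $n$ links and $N\ge2$ paths. Layer $i$ consists of the links in position $i$ of a path.

Let $\kappa_{ii}$ be the number of links in layer $i$. For $i<j$, let $\kappa_{ij}=\kappa_{ji}$ be the largest number of subpaths that span layers $i,\dots,j$ and have pairwise disjoint interior vertices. Define
$$V(G)=\sum_{i,j=1}^k(\kappa_{ij}-1).$$
Shrinking the interval $[i,j]$ cannot decrease $\kappa_{ij}$, so $V(G)\le kn$.

### B. Problem Description

The attacker fixes losses $\ell_t(e)\in[0,1]$ in advance, and the loss of a path is the sum over its links. In slot $t$ the source picks a path $I_t$ and observes $\ell_t(e)$ for $e\in I_t$. The worst-case regret is
$$R(T)=\sup_{\ell}\Big\{\mathbb E\sum_{t=1}^T\ell_t(I_t)-\min_P\sum_{t=1}^T\ell_t(P)\Big\}.$$
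For a fixed network and protocol, we study the *regret coefficient*
$$\Gamma=\liminf_{T\to\infty}R(T)/\sqrt T.$$

### C. Exponential-Weight Protocols

A protocol may know $G$ and $T$. It fixes arbitrary offsets $b(P)$, which set the initial weights. Before slot $t$ it uses the past to choose a learning rate $\eta_t>0$, an exploration probability $\gamma_t\in[0,1/2]$ and any distribution $\xi_t$ on paths. It then draws
$$I_t\sim(1-\gamma_t)p_t+\gamma_t\xi_t,\qquad p_t(P)\propto\exp\Big(-\eta_t\Big[b(P)+\sum_{s<t}\hat\ell_s(P)\Big]\Big).$$
The estimate is $\hat\ell_t(e)=\ell_t(e)\mathbf 1\{e\in I_t\}/q_t(e)$, where $q_t(e)$ is the conditional probability that $e\in I_t$.

We call this an *EW protocol* if $\eta_t$ is nonincreasing and
$$\eta_t,\gamma_t\le Ct^{-\alpha}\tag{1}$$
for constants $C$ and $\alpha>1/3$ that do not depend on $T$. The rate is *scheduled* if it does not depend on the observations or on chance. It is *time-invariant* if it also does not depend on $t$. Exploration may be adaptive in either case.

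AOSPR-EXP3++, with the cumulative weights used in its proofs and the tuning of [1, Theorem 1], is an EW protocol with $\alpha=1/2$.

## IV. Performance Limits in Different Networks

### A. Worst-Case Networks

Part (a) below is the standard upper bound with its constant retained. Part (b) shows that no tuning within the class improves it.

**Theorem 1.** (a) On every layered network with at most $n$ links, some EW protocol has $R(T)\le k\sqrt{2nT\ln(n/k)}$.

(b) Let $u=\lfloor n/k\rfloor$, and let $w$ be an integer with $2\le w<u/2$. There is a layered network with $ku$ links on which every EW protocol has
$$\Gamma\ge k\sqrt{2k(u-2w)\ln w}.$$

With $w=\max\{2,\lfloor u/3\rfloor\}$, the bounds match up to an absolute factor for all $n\ge5k$. With $w=\lceil u/\ln u\rceil$, their ratio tends to one as $n/k\to\infty$, uniformly in $k$. On this network every EW protocol is worse than mirror descent by a factor $\Omega(\sqrt{k\ln(n/k)})$.

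The network is covered by $u$ link-disjoint paths, as [1] assumes. For the particular rate $\eta_t=\frac12\sqrt{\ln n/(tn)}$ used there, the proof also shows that the constant $4$ cannot be lowered below $5/2$.

### B. Arbitrary Layered Networks

On a given network, $V(G)$ takes the place of $kn$.

**Theorem 2.** Let $\Gamma^*(G)$ be the infimum of $\Gamma$ over EW protocols with a scheduled learning rate. For every layered network,
$$\sqrt{\frac{V(G)\ln N}{108\log_2(2k)}}\ \le\ \Gamma^*(G)\ \le\ \sqrt{\tfrac52V(G)\ln N}.$$

The logarithmic gap disappears on two standard topologies.

**Corollary 3.** (a) On the directed $w\times w$ grid, with $w$ even and routing between opposite corners, $\Gamma^*=\Theta(n)$.

(b) Let $k\ge3$, let each intermediate level have $w\ge2$ vertices, and let consecutive levels be fully connected. Then $\Gamma^*=\Theta\big(k\sqrt{w(w+k)\ln w}\big)$.

On the grid, mirror descent has coefficient $O(n^{3/4})$. In case (b) with $w\ge k$, we have $\Gamma^*=\Theta(\sqrt{kn\ln w})$, so the extra $\sqrt k$ is absent.

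### C. Disjoint Paths

**Theorem 4.** On a network of $K\ge2$ internally disjoint paths, the least $\Gamma$ among EW protocols with a time-invariant learning rate is exactly
$$k\sqrt{2(K-1)\ln K}.$$

The case $k=1$ gives the leading constant of EXP3 within this class, for each number of arms.

## V. Proofs of the Upper Bounds

### A. Preliminaries

Write $\tau_t=1/\eta_t$. Let $\mathbb E_t$ condition on everything before $I_t$ is drawn. For a nonempty set $X$ of paths, define
$$m_t(X)=-\tau_t\ln\sum_{P\in X}p_t(P\mid X)e^{-\eta_t\hat\ell_t(P)},\qquad \delta_t(X)=\sum_{P\in X}p_t(P\mid X)\ell_t(P)-\mathbb E_tm_t(X),$$
$$z_t(X)=-\ln p_t(X),\qquad D_t(X)=\tau_tz_t(X).$$
We write $m_t$ and $\delta_t$ when $X$ contains all paths.

Let $p_e$ and $p_{ef}$ be the $p_t$-probabilities that a path contains $e$, or both $e$ and $f$. Then $q_t(e)\ge(1-\gamma_t)p_e$. If the paths of $X$ use $n_X$ links, then
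$$0\le m_t(X)\le\frac{2k}{p_t(X)},\qquad 0\le\delta_t(X)\le\frac{\eta_tkn_X}{2(1-\gamma_t)p_t(X)}.\tag{2}$$
Jensen's inequality gives the upper bound on $m_t(X)$ and the lower bound on $\delta_t(X)$. The last bound uses $e^{-y}\le1-y+y^2/2$ for $y\ge0$, together with $\mathbb E_t\hat\ell_t(P)^2\le k\sum_{e\in P}1/q_t(e)$. For a single path, $\delta_t(X)=0$.

We pass from slot $t$ to slot $t+1$ in two steps. The *update* adds $\hat\ell_t$ at fixed $\tau_t$, and changes $D(X)$ by $m_t(X)-m_t$. The *heating* then raises $\tau$ continuously to $\tau_{t+1}$. Differentiation gives
$$\frac{dD(X)}{d\tau}=\operatorname{Ent}(p)-\operatorname{Ent}(p(\cdot\mid X)),\tag{3}$$
where $\operatorname{Ent}$ is Shannon entropy.

Finally, put $c_{ef}=p_{ef}-p_ep_f$. For any set $A$ of links,
$$\sum_{e,f\in A}\frac{c_{ef}\,p_{ef}}{p_ep_f}\ell_t(e)\ell_t(f)=\sum_{e,f\in A}\frac{c_{ef}^2}{p_ep_f}\ell_t(e)\ell_t(f)+\operatorname{Var}_{P\sim p_t}\ell_t(P\cap A).\tag{4}$$

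### B. The Three Upper Bounds

Take $b=0$, $\gamma_t=0$ and a time-invariant $\eta$. Since $D_1(P)=\tau\ln N$ and $D_{T+1}(P)\ge0$, the regret is at most
$$\frac{\ln N}{\eta}+\sum_t\mathbb E\delta_t.\tag{5}$$
In each case below, the chosen $\eta$ has order $T^{-1/2}$ and so satisfies (1).

*Proof of Theorem 1(a).* Use $\delta_t\le\eta kn/2$ and $N\le\prod_i\kappa_{ii}\le(n/k)^k$ in (5), and optimize $\eta$. ∎

*Proof of the upper bound in Theorem 2.* The $p_t$-mean of $\hat\ell_t(P)$ is at most $k$, so the centered estimate is at least $-k$. Taylor's formula gives
$$\delta_t\le\tfrac12\eta e^{\eta k}\,\mathbb E_t\operatorname{Var}_{P\sim p_t}\hat\ell_t(P).\tag{6}$$
The expectation equals the left side of (4), with $A$ the set of all links.

Fix layers $i\le j$. Let $M$ be the matrix with entries $p_{ef}/\sqrt{p_ep_f}$, for $e$ in layer $i$ and $f$ in layer $j$. By Cauchy–Schwarz, its operator norm is at most one.

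Its rank is at most $\kappa_{ij}$. This is clear for $i=j$. For $i<j$, Menger's theorem gives $\kappa_{ij}$ vertices that meet the interior of every subpath spanning these layers. Split $p_{ef}$ according to the first such vertex visited. Path weights are products over links, so each vertex contributes a matrix of rank at most one. Hence
$$\sum_{e,f}\frac{c_{ef}^2}{p_ep_f}=\|M\|_F^2-1\le\kappa_{ij}-1.$$

The covariance of the losses in layers $i$ and $j$ is at most $1/4$. It vanishes if $\kappa_{ij}=1$, since then every $c_{ef}=0$. Thus (4) is at most $\frac54V(G)$. Substitute into (5) and (6), and optimize $\eta$. ∎

*Proof of the upper bound in Theorem 4.* Here the expectation in (6) equals $\sum_P(1-p_t(P))\ell_t(P)^2\le(K-1)k^2$. Apply (5) and optimize $\eta$. ∎

## VI. Proofs of the Lower Bounds

Fix a network and an EW protocol with $\Gamma<\infty$. Let $T\to\infty$ along horizons that attain the lower limit, so that $R(T)=O(\sqrt T)$. Implied constants may depend on every fixed parameter.

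Choose $1/3<\beta<\theta<\min\{\alpha,2/5\}$ and set
$$g=T^{-\beta},\qquad a=(\ln T)^{-2},\qquad B=\sqrt T\ln T,\qquad h=\lceil T^{3/5}\rceil,$$
$$T_0=\lceil T/\ln T\rceil,\qquad T_1=T_0+h,\qquad T_2=T-h+1.$$
For large $T$, (1) gives $\eta_t,\gamma_t\le T^{-\theta}$ whenever $t\ge T_0$.

Our loss sequences are built from two kinds of phase, none starting before $T_0$. All other losses are zero. In each sequence, one path is shortest in every slot. The expected regrets of the phases are therefore nonnegative and add up to at most $R(T)$.

### A. The Revealing Phase

A *revealing phase for $P$* lasts $h$ slots. The links of $P$ have loss $0$ and all others have loss $1$.

**Lemma 1.** Suppose the phase starts in slot $s$, and let $U\ge0$ be the sum of $m_t$ over it. Its expected regret is at least $(1-o(1))\mathbb EU$. With probability $1-o(1)$,
$$U\ge\frac{D_s(P)-\sqrt a\,\tau_s}{1+2\sqrt a}.$$

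*Proof.* The conditional regret of slot $t$ is at least $(1-\gamma_t)\max\{\mathbb E_tm_t,\,1-p_t(P)\}$. This proves the first claim.

Write $z_t=z_t(P)$. The same bound shows that $z_t>a$ holds throughout the phase with probability $O(\sqrt T/(ah))=o(1)$. Otherwise, let $t''$ be the first slot of the phase with $z_{t''}\le a$. If $z_s<\sqrt a$, the second claim is trivial. If not, let $t'$ be the last slot before $t''$ with $z_{t'}\ge\sqrt a$.

Each update lowers $D(P)$ by $m_t$, and heating does not lower it, by (3). Hence
$$\sum_{s\le t<t'}m_t\ge D_s(P)-\tau_{t'}z_{t'}.$$
For $t'\le t<t''$ we have $z_{t+1}<\ln2$, so $P$ has the largest weight after the update. Heating cannot raise the probability of such a path. Therefore $z_{t+1}\ge z_t-m_t/\tau_{t'}$, and
$$\sum_{t'\le t<t''}m_t\ge\tau_{t'}(z_{t'}-a).$$
Adding the two bounds gives $U\ge D_s(P)-a\tau_{t'}$. The second bound alone gives $a\tau_{t'}\le2\sqrt a\,U$. ∎

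Apply the lemma with $s=T_0$. If $b(P)>\min b$, then $z_s(P)\ge\ln2$ and $D_s(P)\ge b(P)-\min b$. It follows that
$$\max b-\min b=O(\sqrt T).\tag{7}$$

### B. The Steady Phase

Let $S\subset H$ be sets of links, each a union of paths. Let $\mathcal S$ be the set of paths inside $S$. A *chain* is a subset of $H\setminus S$ that every path inside $H$ either contains or avoids entirely. Fix disjoint chains of sizes $d_1,d_2,\dots$, and fix $\lambda\in(0,1)$.

The *steady phase* occupies the slots $T_1\le t<T_2$, with losses
$$\ell_t(e)=\begin{cases}\lambda,&e\in S,\\ \lambda+g,&e\in H\setminus S,\\ 1,&e\notin H.\end{cases}$$
It may be preceded or followed by a revealing phase for a path in $\mathcal S$.

Let $r_t=\sum_Pp_t(P)\ell_t(P)-k\lambda$ and $x_t=1-p_t(\mathcal S)$. Let $y_t$ be the $p_t$-probability of the paths that leave $H$. The expected regret of the phase is at least $(1-o(1))\mathbb E\sum r_t$. Thus
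$$r_t\ge gx_t,\qquad r_t\ge(1-\lambda)y_t,\qquad \mathbb E\sum r_t=O(\sqrt T).\tag{8}$$

Call a slot of this phase *live* if $\tau_t\le B$. The live slots form an initial segment of the phase, and whether $t$ is live is known before $I_t$ is drawn. When we sum over live slots, we stop after the last live update. The total heating in such a sum is at most $B$.

The next lemma shows that the protocol cannot keep a nearly optimal link out of use.

**Lemma 2.** For each $e\in H$, the expected number of live slots with $q_t(e)\le g$ is $o(T)$.

*Proof.* Choose a path $Q\subset H$ through $e$, and write $D_t=D_t(Q)\ge0$. If $T_1$ is live, then
$$D_{T_1}\le b(Q)-\min b+\sum_{t<T_1}\hat\ell_t(Q)+B\ln N.$$
By (7), the right side has expectation $O(B+h)=O(gT)$.

An update adds $Y_t=\hat\ell_t(Q)-m_t$, and (2) gives $\mathbb E_tY_t\le kg+\delta_t=O(g)$. By (3), heating adds at most $B\ln N$ in total. Hence, for every $t$,
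$$\mathbb E\big[D_t\mathbf 1\{t\text{ live}\}\big]=O(gT).\tag{9}$$

Put $J=\sqrt{T/g}$, $\psi(D)=1-e^{-D/J}$ and $\chi(y)=e^{-y}-1+y\ge0$. Then
$$\psi(D_t+Y_t)-\psi(D_t)=e^{-D_t/J}\big(Y_t/J-\chi(Y_t/J)\big).$$
On $[0,\infty)$, the function $\psi$ is nonnegative and $1/J$-Lipschitz, with $\psi(0)=0$. Summing over live slots therefore gives
$$\mathbb E\sum_{t\text{ live}}e^{-D_t/J}\chi(Y_t/J)=O(gT/J).\tag{10}$$

Suppose $q=q_t(e)\le g$. With conditional probability $q$ the link is observed, and then $Y_t\ge\lambda/q-2k\ge\lambda/(2q)$. Since $\chi(y)/y$ increases for $y>0$ and $gJ\to\infty$,
$$\mathbb E_t\chi(Y_t/J)\ge q\,\chi\Big(\frac{\lambda}{2qJ}\Big)\ge g\,\chi\Big(\frac{\lambda}{2gJ}\Big)=\Omega\Big(\frac1{gJ^2}\Big)=\Omega(1/T).$$

By (10), the expected number of such live slots with $D_t\le J$ is $O(gT^2/J)$. By (9) and Markov's inequality, the same bound holds for live slots with $D_t>J$. Finally, $gT/J=T^{(1-3\beta)/2}\to0$. ∎

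Call a live slot *good* if $x_t\le a^2$, $y_t\le T^{-\theta}$, and $q_t(e)>g$ for all $e\in H$. By (8) and Lemma 2,
$$\mathbb E\,\#\{\text{live slots that are not good}\}=O\Big(\frac{\sqrt T}{ga^2}+T^{1/2+\theta}\Big)+o(T)=o(T).\tag{11}$$

**Lemma 3.** Uniformly over good slots, $\delta_t\ge\frac12\eta_t\big(\lambda^2\sum_jd_j^2-o(1)\big)$.

*Proof.* If $I_t\subset H$, then $\eta_t\hat\ell_t(P)\le k\eta_t/g=o(1)$ for every $P$. A second-order expansion gives
$$\sum_Pp_t(P)\hat\ell_t(P)-m_t=(1+o(1))\frac{\eta_t}2\operatorname{Var}_{P\sim p_t}\hat\ell_t(P).$$
For other $I_t$, the left side is nonnegative. Let $\rho_{ef}$ be the conditional probability that $I_t\subset H$ and $e,f\in I_t$. Then
$$\delta_t\ge(1-o(1))\frac{\eta_t}{2}\sum_{e,f\in H}\frac{c_{ef}\,\rho_{ef}}{q_t(e)q_t(f)}\ell_t(e)\ell_t(f).$$

In a good slot, $|\rho_{ef}-p_{ef}|\le\gamma_t+y_t=o(g)$ and $q_t(e)=(1+o(1))p_e$ for $e\in H$. Also $|c_{ef}|\le p_e$ and $p_{ef}\le p_f$. The sum therefore differs by $o(1)$ from the left side of (4) with $A=H$.

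Every term on the right side of (4) is nonnegative. Keep only the pairs $e,f$ in the same chain. For these, $p_{ef}\ge\max\{p_e,p_f\}-y_t$ and $p_e,p_f\le x_t\le a^2$. Hence $c_{ef}^2/(p_ep_f)\ge1-o(1)$. There are $\sum_jd_j^2$ such ordered pairs. ∎

We now convert this gap into regret. Set
$$W=\lambda^2\sum_jd_j^2-k|S|\,\mathbf 1\{|\mathcal S|>1\}.$$

**Lemma 4.** If $W>0$, the expected regret of the steady phase is at least
$$(1-o(1))\frac W2\,\mathbb E\sum_{t\text{ good}}\eta_t-o(\sqrt T).$$

*Proof.* We use the potential
$$F=\tau\varphi(z(\mathcal S)),\qquad\varphi(z)=a(1-e^{-z/a}).$$
Throughout the live slots, $0\le F\le aB=o(\sqrt T)$. We drop the index $t$.

*Heating.* We have $\operatorname{Ent}(p)\ge(1-x)\operatorname{Ent}(p(\cdot\mid\mathcal S))$, $x\le z$ and $\varphi\ge z\varphi'$. By (3),
$$\frac{dF}{d\tau}=\varphi-z\varphi'+\varphi'\frac{dD(\mathcal S)}{d\tau}\ge-ze^{-z/a}\ln N\ge-a\ln N.$$
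Heating thus lowers $F$ by at most $aB\ln N=o(\sqrt T)$ in total.

*Updates.* Put $Y=m(\mathcal S)-m\ge-2k$ and $\pi=(1-x)^{1/a}\le(1-x)^2$. Since $1-e^{-y}\ge y-y^2$ for $y\ge-1$, an update changes $F$ by
$$\Delta F=a\tau\pi(1-e^{-\eta Y/a})\ge\pi\,(Y-\eta Y^2/a).\tag{12}$$

The definition of $m$ gives $e^{\eta Y}=1-x+xe^{\eta(m(\mathcal S)-m(\mathcal S^c))}$. Consequently,
$$x\big(m(\mathcal S)-m(\mathcal S^c)\big)\le Y\le x\tau\big(e^{\eta m(\mathcal S)}-1\big).\tag{13}$$

We claim that $\pi\,\mathbb E_tY^2=O(x)$. By (2), $|Y|\le2k/(1-x)$, which settles the case $x\ge1/2$. If $x<1/2$, then $|Y|\le4k$, and (13) gives $Y\le8kx$ and $-Y\le x\,m(\mathcal S^c)$. Since $\mathbb E_tm(\mathcal S^c)\le k$, we get $\mathbb E_t|Y|\le9kx$, and the claim follows. The quadratic term in (12) thus has expectation $O(\eta x/a)$. This is $o(r)$, because $r\ge gx$ and $\eta/(ag)\to0$.

The left inequality of (13) gives $\mathbb E_tY\ge-r-x\,\delta(\mathcal S)$. By (2), $\pi x\,\delta(\mathcal S)=O(\eta x)=o(r)$. So in every live slot,
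$$\mathbb E_t\Delta F\ge-(1+o(1))r.$$

In a good slot, we use instead the identity $\mathbb E_tY=-r+\delta-\delta(\mathcal S)$. Lemma 3, (2) and $\pi\ge1-a$ give
$$\mathbb E_t\Delta F\ge-(1+o(1))r+(1-o(1))\eta W/2.$$

Sum these bounds over the live slots. The range of $F$ and its total decrease under heating are both $o(\sqrt T)$, so the lemma follows. ∎

### C. Worst-Case Networks

*Proof of Theorem 1(b).* Join the source to the destination by two kinds of route, placed in parallel:

- a series of $k$ hops, each with $w$ parallel links, which together form $S$;
- $u-w$ internally disjoint paths of $k$ links each, which are the chains.

Let $H$ be the whole network. Then
$$|\mathcal S|=w^k,\qquad W=k^2\big(\lambda^2(u-w)-w\big),$$
and $W>0$ for $\lambda$ near one.

For each $P\in\mathcal S$, play the steady phase and then a revealing phase for $P$ from slot $T_2$. Couple these runs so that they agree until $I_{T_2}$ is drawn. Write $\tau=\tau_{T_2}$, and let $U_P$ be the sum in Lemma 1. Averaging Lemmas 1 and 4 over $P$ gives
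$$R(T)\ge(1-o(1))\,\mathbb EZ-o(\sqrt T),\qquad Z=\frac1{|\mathcal S|}\sum_{P\in\mathcal S}U_P+\frac W2\sum_{t\text{ good}}\eta_t\ge0.$$

By Jensen's inequality, the average of $D_{T_2}(P)$ over $\mathcal S$ is at least $\tau\ln|\mathcal S|$. By Lemma 1, (11) and Markov's inequality, the following both hold with probability $1-o(1)$:

- the first term of $Z$ is at least $(1-o(1))\tau\ln|\mathcal S|$;
- only $o(T)$ live slots are not good.

On this event, if $\tau\le B$, every steady slot is live and has $\eta_t\ge1/\tau$. Then
$$Z\ge(1-o(1))\Big(\tau\ln|\mathcal S|+\frac{WT}{2\tau}\Big)\ge(1-o(1))\sqrt{2WT\ln|\mathcal S|}.$$
If $\tau>B$, the first term of $Z$ alone exceeds this bound. Hence $\Gamma\ge\sqrt{2Wk\ln w}$. Let $\lambda\to1$. ∎

For the rate of [1], take $n=ku$. Then $\tau=(2+o(1))\sqrt{Tn/\ln n}$, and $\sum_{t\text{ good}}\eta_t=(1-o(1))\sqrt{T\ln n/n}$ on the same event. Fix $k$, set $w=\lceil u/\ln u\rceil$, and let $\lambda\to1$ and $n\to\infty$. The two terms of $Z$ then contribute at least $2$ and $1/2$ times $k\sqrt{Tn\ln n}$, which gives the constant $5/2$.

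### D. Arbitrary Layered Networks

A *block* is an interval $[i,j]$ of layers, and its *excess* is $\kappa_{ij}-1$.

**Lemma 5.** Take disjoint blocks of $d$ layers each, with total excess $\nu$. Every EW protocol with a scheduled rate has $\Gamma^2\ge d^2\nu\ln N/12$.

*Proof.* Assume $\nu>0$, and discard blocks of excess zero. In each remaining block, choose $\kappa_{ij}$ subpaths with disjoint interiors, or all its links if $d=1$. This gives at most $2\nu$ *segments*. Start with $H$ equal to their union.

Suppose a segment ends at a vertex, other than the destination, with no outgoing link in $H$. Add a forward route from it that stops at the first vertex already in $H$, or at the destination. Extend the initial vertices backward in the same way. Afterwards $H$ is a union of paths.

There are at most $4\nu$ extensions, and each meets at most one interior vertex of a segment. Cut the segments at these vertices. We obtain at most $6\nu$ pieces, and every path inside $H$ contains all or none of each piece.

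Let $S$ be any path inside $H$. It uses one link per layer, so the pieces outside $S$ contain at least $d\nu$ links. These pieces are chains, and Cauchy–Schwarz gives
$$W\ge\lambda^2\frac{(d\nu)^2}{6\nu}=\frac{\lambda^2d^2\nu}{6}.$$

The rate is scheduled, so $\tau=\tau_{T_2}$ is the same for all loss sequences. First play only a revealing phase from $T_2$, for a path with the largest offset. That path has $D_{T_2}\ge\tau\ln N$, so Lemma 1 gives
$$R(T)\ge(1-o(1))\tau\ln N.$$
In particular, $\tau\le B$. Next play only the steady phase. Lemma 4 and (11) give
$$R(T)+o(\sqrt T)\ge(1-o(1))\frac{WT}{2\tau}.$$
Multiply the two bounds and let $\lambda\to1$. ∎

*Proof of the lower bound in Theorem 2.* For each power of two $d\le k$, let $\nu_d$ be the total excess of the aligned blocks $[1,d],[d+1,2d],\dots$ contained in $[1,k]$.

Every interval of layers has length between $2d-1$ and $4d-2$ for some such $d$. It then contains an aligned block of size $d$, whose excess is at least its own. Assign the interval to that block.

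A block receives at most $3d(3d-1)/2$ intervals, and so at most $9d^2$ ordered pairs $(i,j)$. Therefore $V(G)\le9\sum_dd^2\nu_d$. The sum has at most $\log_2(2k)$ terms. Apply Lemma 5 to the largest. ∎

*Proof of Corollary 3.* (a) The grid has $k=2w$, $n=2w(w+1)$ and $\ln N=\Theta(w)$. The block $[w/2+1,w]$ contains $w/2+1$ disjoint horizontal subpaths. Lemma 5 gives $\Gamma^*=\Omega(w^2)$, and $V(G)\le kn$ gives the matching upper bound.

(b) Here $\kappa_{ij}=w$ for $i\ne j$, and $\kappa_{ii}=w^2$ except in the two end layers. Thus $V(G)=\Theta(k^2w+kw^2)$ and $\ln N=(k-1)\ln w$. Theorem 2 gives the upper bound. Lemma 5, applied with $d=1$ and with $d=k$, gives the lower bound. ∎

### E. Disjoint Paths

*Proof of the lower bound in Theorem 4.* Let $P$ have the largest offset. Play a revealing phase for $P$ from $T_0$. By Lemma 1 it costs at least $(1-o(1))\tau\ln K$, so $\tau\le B$.

Follow it with the steady phase, taking $S=P$, $H$ the whole network, and the other $K-1$ paths as chains. Lemma 4 and (11) give
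$$R(T)\ge(1-o(1))\Big(\tau\ln K+\frac{\lambda^2(K-1)k^2T}{2\tau}\Big)-o(\sqrt T).$$
Minimize over $\tau$ and let $\lambda\to1$. ∎

## VII. Conclusion and Future Works

Within the EW class, the worst-case bound of [1] can be reduced to $k\sqrt{2nT\ln(n/k)}$, and asymptotically no further. Initial offsets, adaptive exploration and data-dependent learning rates do not remove the factor $\sqrt k$. For scheduled rates, the regret on a given layered network is governed by its number of paths and its long disjoint subpaths.

The lower bounds do not cover rates that violate (1), other loss estimators, a separate learning rate at each node, or multi-path probing. We also leave open whether the factor $\log_2(2k)$ in Theorem 2 is needed, and whether that theorem extends to data-dependent rates.
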